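# BOUNDING THE EFFICIENCY OF ROAD PRICING OVER A RANGE OF DEMAND LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known bounds on the efficiency loss from absent or inexact congestion tolls describe a network at its worst demand level. This paper asks how much of that loss can persist when all trips are scaled by a common factor over a range of levels. We consider polynomial link costs with nonnegative coefficients, and tolls that are link-specific fractions of the congestion externality. We determine the limiting worst-case geometric mean of the inefficiency ratio, on a logarithmic demand scale, as the range widens, with an explicit error term for finite ranges. Without tolls the limit is \(2/(e\ln 2)\approx1.061\) for affine costs and about 1.367 for degree four, in place of 4/3 and 2.151. For BPR costs with a common exponent and a common toll factor, we characterize up to approximation all curves of inefficiency against demand. When that factor is below one, we also find the exact worst-case inefficiency that can be sustained throughout a given finite range.

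Keywords: congestion pricing, price of anarchy, demand variation, traffic equilibria

## 1. INTRODUCTION

A road pricing scheme stays in place while traffic rises and falls over the day, the year and the life of the network. An authority deciding whether to introduce tolls, or to measure congestion externalities more accurately, therefore needs to know whether an efficiency loss lasts or is confined to a few demand levels.

The standard efficiency bounds treat one demand level at a time. Roughgarden and Tardos (2002) and Roughgarden (2003) determined the largest ratio of equilibrium to optimal travel time, known as the price of anarchy. It is 4/3 for affine costs and about 2.151 for polynomials of degree four. Correa et al. (2008) gave a geometric proof, and Yang et al. (2010) extended that approach to inexact marginal-cost tolls and elastic demand. In the untolled worst cases, the network is tuned to one particular demand.

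The dependence on demand has since received considerable attention. Computed curves peak at intermediate demand and usually lie well below the bounds (Youn et al., 2008; O'Hare et al., 2016). With polynomial costs the ratio tends to one in light and heavy traffic, at rates that depend on the network (Colini-Baldeschi et al., 2020; see also Wu et al., 2021). Cominetti et al. (2024) studied the shape of the curve between changes in the set of shortest routes. Closest in aim is Friedman (2004), who bounded the ratio at most demand levels in terms of the logarithm of the growth in equilibrium cost. Hill et al. (2026) examined a different kind of fragility of worst cases, in atomic games.

These results leave the following question open: over a whole range of demand levels, how inefficient can one network be under a given inexact pricing rule?

We answer it for a trip table that is scaled proportionally.

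- For polynomial costs with nonnegative coefficients and link-specific toll factors in any given subinterval of \([0,1]\), we find the sharp wide-range constant for the geometric mean of the ratio (Theorem 2). Over-tolling is also covered for BPR (Bureau of Public Roads) costs with a common exponent.
- For such BPR costs and a common toll factor, we describe the closure of the set of all efficiency curves (Theorem 4).
- We find the exact supremum of the inefficiency that can hold throughout a finite range (Theorem 5). This covers untolled polynomial networks, and BPR networks with a common factor below one. For a range of one point it reduces to the corresponding bounds of Roughgarden (2003) and Yang et al. (2010).

To our knowledge, none of these was previously known, even for untolled affine networks.

The main tool is to let the equilibrium at one demand level bound the optimum at another. Comparing different levels goes back to the bicriteria theorem of Roughgarden and Tardos (2002), on which Friedman (2004) built. Here the second level is chosen from the observed link data, and the comparisons are integrated along the cost axis. This is what makes the result sharp when links have different toll errors.

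Section 2 develops the bound for fixed demands, and Section 3 gives its elastic-demand counterpart. Section 4 characterizes the efficiency curves, and Section 5 applies the characterization to finite ranges. Section 6 concludes.

## 2. EFFICIENCY OVER A RANGE OF FIXED DEMANDS

### 2.1 Equilibria and the Average Inefficiency Measure

Consider a finite network with link set \(A\) and any number of origin-destination (OD) pairs. Let \(\Omega\) be the polytope of link flows that carry a base trip table. At *demand level* \(d>0\) the feasible set is \(d\Omega\).

Link \(a\) has a nonnegative, continuous, nondecreasing travel time \(t_a(v_a)\). It also has a nonnegative continuous toll \(u_a(v_a)\), in time units. The toll functions are the same at all levels. Write \(c_a=t_a+u_a\). We assume throughout that each link either has strictly increasing \(c_a\), or has constant travel time and no toll.

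A user equilibrium at level \(d\) is a flow \(v\in d\Omega\) such that

\[
\sum_a c_a(v_a)(y_a-v_a)\ge0\qquad\text{for all }y\in d\Omega. \tag{1}
\]

Equivalently, \(v\) minimizes the potential \(\sum_a\int_0^{v_a}c_a\) (Beckmann et al., 1956). On links with strictly increasing \(c_a\), the equilibrium flows are unique and continuous in \(d\). So is the total travel time \(T(d)=\sum_a v_at_a(v_a)\).

Let \(T^{so}(d)\) be the minimum total travel time over \(d\Omega\), assumed positive. The inefficiency ratio is \(\rho(d)=T(d)/T^{so}(d)\). Without tolls, it also measures the gain available from first-best pricing.

For a range \([d_0,\Lambda d_0]\) with \(\Lambda>1\), put \(L=\ln\Lambda\) and \(x=\ln(d/d_0)\). Our measure of average inefficiency is the geometric mean

\[
\langle\rho\rangle=\exp\left(\frac1L\int_0^L\ln\rho(d_0e^x)\,dx\right). \tag{2}
\]

We write \(s_+=\max\{s,0\}\).

### 2.2 Bound for General Cost and Toll Functions

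At the equilibrium for level \(d\), define

\[
B_a=\int_0^{v_a}c_a(s)\,ds,\qquad P_a=v_ac_a(v_a)-B_a,\qquad R_a=\sup_{y\ge0}\,y\,[c_a(v_a)-t_a(y)]. \tag{3}
\]

Let \(B(d)\), \(P(d)\) and \(R(d)\) be their sums over links, and assume that \(R\) is finite. These quantities require only link counts, cost functions and toll functions. If \(P_a>0\), then \(c_a(v_a)>t_a(0)\), so \(R_a>0\).

**Lemma 1** *The function \(B\) is convex and continuously differentiable, with \(dB'(d)=B(d)+P(d)\). For every \(\theta>0\),*

\[
T^{so}(\theta d)\ge\theta\,[B(d)+P(d)]-R(d). \tag{4}
\]

**Proof:** Let \(y\in\theta d\Omega\). Applying (1) to \(y/\theta\) gives \(\sum_a c_a(v_a)y_a\ge\theta(B+P)\). Since \(y_at_a(y_a)\ge c_a(v_a)y_a-R_a\), we obtain (4).

Convexity of the potential similarly gives \(B(\theta d)\ge B+(\theta-1)(B+P)\). Thus \(B\) has a supporting line at every point. The feasible flow \(\theta v\) gives an upper bound on \(B(\theta d)\) that is differentiable in \(\theta\) and exact at \(\theta=1\). Hence \(B\) is convex and differentiable with the stated derivative, which is then continuous. ■

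The derivative formula is well known (see Cominetti et al., 2024). At \(\theta=1\), inequality (4) is the one underlying the bounds of Yang et al. (2010). We use it instead at \(\theta=R/P\), where it becomes

\[
\frac{T^{so}(\theta d)}{\theta d}\ge\frac{B(d)}{d}. \tag{5}
\]

This bounds the horizontal distance between two nondecreasing curves. The next lemma converts horizontal distances into an area.

**Lemma 2** *Let \(f\) be nondecreasing and continuously differentiable on \([0,L]\), and let \(o\) be nondecreasing on \(\mathbb R\). Suppose that \(g\) is measurable and \(o(x-g(x))\ge f(x)\) wherever \(f'(x)>0\). Then*

\[
\int_0^L(o-f)\,dx\ge\int_{\{f'>0\}}\min\{g(x),x\}\,f'(x)\,dx-\int_0^L(f(0)-o(x))_+\,dx. \tag{6}
\]

**Proof:** The left side equals \(\int_{\mathbb R}M(y)\,dy\), where

\[
M(y)=|\{x\in[0,L]:o(x)\ge y\}|-|\{x\in[0,L]:f(x)\ge y\}|.
\]

For \(y>f(L)\) we have \(M(y)\ge0\). The integral of \(M\) over \(y<f(0)\) equals \(-\int_0^L(f(0)-o)_+\,dx\).

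If \(y=f(x)\) and \(f'(x)>0\), the second set is \([x,L]\), while the first has measure at least \(L-(x-g(x))_+\). Hence \(M(f(x))\ge\min\{g(x),x\}\). Substituting \(y=f(x)\) on \([f(0),f(L)]\) proves (6). ■

**Theorem 1** *For every network and pricing scheme satisfying the assumptions above,*

\[
L\ln\langle\rho\rangle\le\int_0^L\left[\ln\frac TB-\frac PB\min\left\{\ln\frac PR,\;x\right\}\right]dx+E, \tag{7}
\]

*where the second term of the integrand is zero when \(P=0\), and*

\[
E=\int_0^L\left(\ln\frac{B(d_0)}{d_0}-\ln\frac{T^{so}(d)}{d}\right)_+dx.
\]

*Moreover, \(E=0\) if*

\[
\int_0^v c_a(s)\,ds\le v\,t_a(v)\qquad\text{for all }a\in A,\ v\ge0. \tag{8}
\]

**Proof:** Put \(f(x)=\ln(B(d)/d)\) and \(o(x)=\ln(T^{so}(d)/d)\). Lemma 1 gives \(f'=P/B\ge0\). Scaling a flow down does not increase any travel time, so \(o\) is nondecreasing.

By (5), Lemma 2 applies with \(g=\ln(P/R)\). Since \(\ln\rho=\ln(T/B)-(o-f)\), we obtain (7). Under (8), the potential of every flow is at most its travel time. Then \(f(0)\le o(0)\), so \(E=0\). ■

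Condition (8) holds without tolls. For continuously differentiable costs, it holds whenever no toll exceeds the externality \(v\,t_a'(v)\). In these cases (7) can be evaluated without knowing the trip table or the topology.

**Remark 1** Suppose that there are no tolls, and that \(R_a\le\bar\theta P_a\) for all links and flows, where \(1/e\le\bar\theta<1\). Then \(T=B+P\). For \(K\ge0\) and \(0<s\le1\),

\[
\ln(1+K)-Ks\le s-1-\ln s.
\]

The right side is nonnegative and has integral \(1/2\) over \((0,1]\). Taking \(K=P/B\) and \(s=\min\{\ln(1/\bar\theta),x\}\) in (7) gives

\[
\langle\rho\rangle\le\frac{e^{1/(2L)}}{e\,\bar\theta\ln(1/\bar\theta)}.
\]

For concave costs one can take \(\bar\theta=1/2\). Indeed, \((t_a(v_a)-t_a(s))_+\) is convex in \(s\), so its integral over \([0,2y]\) is at least \(2y\) times its value at \(y\).

### 2.3 Sharp Bound with Polynomial and BPR Link Cost Functions

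As in Yang et al. (2010), describe an inexact scheme by link-specific factors:

\[
u_a(v)=\kappa_a\,v\,t_a'(v),\qquad 0\le\kappa_1\le\kappa_a\le\kappa_2. \tag{9}
\]

Fix an integer \(p\ge1\). A *BPR network* has costs \(t_a(v)=t_a^0+\alpha_av^p\) with \(t_a^0,\alpha_a\ge0\). For \(i=1,2\), put \(h_i=(1+p)/(1+\kappa_ip)\). Define

\[
\Gamma=\max_{\sigma,w\in[0,1]}\Big[1-\sigma+\sigma\big(wh_1+(1-w)h_2\big)\Big]\Big[wh_1^{-1/p}+(1-w)h_2^{-1/p}\Big]^{p\sigma} \tag{10}
\]

and

\[
\delta=\frac{p}{2(p+1)}\Big[(1-\kappa_1)_+^2+(\kappa_2-1)_+^2\Big].
\]

**Theorem 2** *Let the tolls satisfy (9). Suppose that either*

*(i) the costs are polynomials of degree at most \(p\) with nonnegative coefficients, and \(\kappa_2\le1\); or*

*(ii) the network is a BPR network.*

*Then, on every range,*

\[
\langle\rho\rangle\le\Gamma\,e^{\delta/L}. \tag{11}
\]

*Conversely, for every range and every \(\varepsilon>0\), there is a BPR network of parallel links, with factors in \(\{\kappa_1,\kappa_2\}\), on which \(\rho(d)\ge\Gamma-\varepsilon\) throughout the range.*

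**Proof:** *Step 1: decomposition.* Split each cost into monomials, indexed by \(j\). Put \(h(k,\kappa)=(1+k)/(1+\kappa k)\). A term of degree \(k\ge1\), with factor \(\kappa\) and potential \(B_j\), contributes

\[
T_j=h(k,\kappa)B_j,\qquad P_j=kB_j,\qquad R_j=k\,h(k,\kappa)^{-1/k}B_j. \tag{12}
\]

A constant term has \(T_j=B_j\) and \(P_j=R_j=0\).

The supremum of a sum is at most the sum of the suprema, so \(R\le\bar R:=\sum_jR_j\). Set \(K=P/B\le p\) and \(g=\ln(P/\bar R)\). The integrand in (7) is at most

\[
J+K(g-x)_+,\qquad\text{where }J=\ln(T/B)-Kg.
\]

If \(P=0\), the integrand is zero. Since \(\Gamma\ge1\), we may assume that \(P>0\).

*Step 2: \(J\le\ln\Gamma\).* In case (i), consider a term of degree \(1\le k<p\). In the sums defining \(J\), replace it by a degree-\(p\) term with the same factor and potential \(\xi B_j\), together with a constant term of potential \((1-\xi)B_j\), where

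\[
\xi=\frac{k(1+\kappa p)}{p(1+\kappa k)}\le1.
\]

By (12), this preserves \(B\) and \(T\), and it does not decrease \(P\). It changes \(P-\bar R\) by

\[
\frac{kB_j}{1+\kappa k}\,[W(p)-W(k)],\qquad\text{where }W(k)=(1+\kappa k)\big(1-h(k,\kappa)^{-1/k}\big).
\]

We claim that \(W\) is nonincreasing. With \(n=1/k\), Taylor's formula in \(\kappa\) about \(\kappa=1\) gives

\[
W(k)=1-\kappa-\int_\kappa^1(s-\kappa)\left(\frac{n+s}{n+1}\right)^{n-1}ds.
\]

For \(0\le s\le1\), the logarithmic derivative of the last factor with respect to \(n\) is

\[
\ln\frac{n+s}{n+1}+\frac{(n-1)(1-s)}{(n+s)(n+1)}\le\frac{1-s}{n+1}\left(\frac{n-1}{n+s}-1\right)\le0.
\]

This proves the claim, so the replacement does not increase \(P-\bar R\). Now \(-Pg=P\ln(1-(P-\bar R)/P)\) is nondecreasing in \(P\) for fixed \(P-\bar R\), and decreasing in \(P-\bar R\) for fixed \(P\). Hence the replacement does not decrease \(J\).

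In both cases it therefore suffices to bound \(J\) when all terms have degree \(0\) or \(p\). Let \(\sigma\) be the share of \(B\) due to degree-\(p\) terms. Let \(\bar h\) and \(\theta\) be the means of \(h\) and \(h^{-1/p}\) over those terms, weighted by potential. Then

\[
e^J=(1-\sigma+\sigma\bar h)\,\theta^{p\sigma}.
\]

Write \(\theta=wh_1^{-1/p}+(1-w)h_2^{-1/p}\) with \(w\in[0,1]\). Convexity of \(s\mapsto s^{-p}\) gives \(\bar h\le wh_1+(1-w)h_2\). Thus \(e^J\le\Gamma\).

*Step 3: the boundary terms.* Return to the original monomials and put \(\tau=(1-\kappa_1)_+\). Bernoulli's inequality gives \(h(k,\kappa)\le(1+k)^\tau\). Two applications of Jensen's inequality then give

\[
Kg\le\sum_j\frac{B_j}{B}\ln h(k_j,\kappa_j)\le\tau\ln(1+K).
\]

Consequently,

\[
\int_0^LK(g-x)_+\,dx\le\int_0^\infty\!\!\int_0^p\left(\frac{\tau}{1+s}-x\right)_+ds\,dx=\frac{p\,\tau^2}{2(p+1)}.
\]

If \(\kappa_2\le1\), then \(E=0\). Otherwise we are in case (ii). Scaling the optimum at level \(d\) down to level \(d_0\) gives

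\[
\frac{B(d_0)}{d_0}\le\max\{1,e^{-px}/h_2\}\,\frac{T^{so}(d)}d.
\]

Hence \(E\le(\ln h_2)^2/(2p)\le p(\kappa_2-1)^2/(2(p+1)^2)\). Together with Step 2, this proves (11).

*Step 4: sharpness.* By continuity it suffices to approach the expression in (10) for fixed \(\sigma,w\in(0,1)\). Put \(w_1=w\), \(w_2=1-w\) and \(\gamma=(1-\sigma)/(p\sigma)\). For an integer \(n\) and \(j=1,\dots,n^2\), put \(s_j=j/n\) and \(C_j=s_j^{\gamma-1}/n\).

Join one OD pair by parallel links \((i,j)\), \(i=1,2\), with factor \(\kappa_i\) and travel time

\[
t_{ij}(v)=s_j+\frac1{1+\kappa_ip}\left(\frac{v}{w_iC_j}\right)^p.
\]

At equilibrium cost \(\mu\), including tolls, the total flow is

\[
D_n(\mu)=\sum_jC_j(\mu-s_j)_+^{1/p}\;\longrightarrow\;\int_0^\mu s^{\gamma-1}(\mu-s)^{1/p}ds=C\mu^{1/(p\sigma)}
\]

as \(n\to\infty\), for a constant \(C>0\). By monotonicity, the inverse functions \(B_n'(d)\) converge locally uniformly on \((0,\infty)\) to \((d/C)^{p\sigma}\), and they are uniformly bounded near zero. Thus \(B_n\) converges locally uniformly to a positive multiple of \(d^{1+p\sigma}\), and \(P_n/B_n\to p\sigma\).

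Links of type \(i\) account for the share \(w_i\) of \(P_n\). By (12),

\[
T_n/B_n\to1-\sigma+\sigma(w_1h_1+w_2h_2).
\]

The marginal social cost of link \((i,j)\) is \(s_j+h_i(v/(w_iC_j))^p\). At common marginal cost \(\mu\), the optimum therefore carries \(\theta D_n(\mu)\), where \(\theta=w_1h_1^{-1/p}+w_2h_2^{-1/p}\). It follows that \(T_n^{so}(d)=\theta B_n(d/\theta)\), so \(B_n/T_n^{so}\to\theta^{p\sigma}\). Both limits are uniform on the range, and their product is the expression in (10). ■

For a common factor \(\kappa\), put \(h=(1+p)/(1+\kappa p)\). Then (10) reduces to

\[
\Gamma=\mathcal S(h):=\max_{0\le\sigma\le1}(1-\sigma+\sigma h)h^{-\sigma}=\frac{(h-1)\,h^{1/(h-1)}}{e\ln h}, \tag{13}
\]

with \(\mathcal S(1)=1\). This is the constant in the reverse arithmetic-geometric mean inequality of Specht (1960). One formula covers both under-tolling and over-tolling.

**Example 1** Table 1 compares \(\Gamma\) with the single-level bounds of Yang et al. (2010).

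**Table 1.** Single-level bounds and sharp wide-range constants for BPR networks

| Toll factors | \(p=1\), single level | \(p=1\), \(\Gamma\) | \(p=4\), single level | \(p=4\), \(\Gamma\) |
|---|---|---|---|---|
| all 0 | 1.333 | 1.061 | 2.151 | 1.367 |
| all 1/2 | 1.067 | 1.010 | 1.126 | 1.033 |
| all 2 | 1.125 | 1.021 | 1.181 | 1.044 |
| anywhere in \([0,1]\) | 1.333 | 1.125 | 2.151 | 1.472 |

Over a tenfold range without tolls, (11) gives at most 1.184 for \(p=1\) and 1.627 for \(p=4\).

**Remark 2** The constants in the last row are approached by charging the exact externality on some links and nothing on the others. Over wide ranges, the worst such partial scheme is strictly worse than the worst untolled network. The single-level bound does not distinguish the two.

**Remark 3** The networks in Step 4 depend on the range. Sharpness is therefore consistent with the light- and heavy-traffic limits known for a fixed untolled network.

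## 3. EFFICIENCY OVER A RANGE OF ELASTIC DEMANDS

Now let \(d\) measure the size of the population. A vector \(q\) of OD trips yields user benefit \(dU(q/d)\), where \(U\) is concave and \(U(0)=0\). Welfare is user benefit minus total travel time.

Assume that an equilibrium and an optimum exist at each level, with positive finite welfare \(S(d)\) and \(S^{so}(d)\). Put \(\rho_e=S^{so}/S\). Define \(P\) and \(R\) by (3), and let \(G(d)\) be the maximum of user benefit minus potential.

**Theorem 3** *Under (8),*

\[
L\ln\langle\rho_e\rangle\le\int_0^L\left[\ln\frac GS-\frac PG\min\left\{\ln\frac PR,\;x\right\}\right]dx. \tag{14}
\]

*Suppose in addition that there are no tolls, that the costs are polynomials of degree at most \(p\) with nonnegative coefficients, and that the equilibrium ratio of user benefit to welfare is at most \(\omega\) throughout the range, where \(\omega>1\). Then*

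\[
\langle\rho_e\rangle\le\frac{p\omega+1}{p+1}\,(p+1)^{-(\omega-1)/(p\omega+1)}\;e^{1/(4L)}. \tag{15}
\]

*The bound (15) is sharp as \(L\to\infty\).*

**Proof:** With link prices frozen at \(c_a(v_a)\), the equilibrium maximizes benefit minus expenditure. Call this maximum \(ds\). By homogeneity, the maximum at level \(d'\) under the same prices is \(d's\). Therefore

\[
G(d')\le d's+P(d),\qquad S^{so}(d')\le d's+R(d).
\]

The first inequality is exact at \(d'=d\), and scaling the equilibrium gives a differentiable lower bound that is also exact there. Hence \(G'(d)=s\). The second inequality, at \(d'=dR/P\), gives \(S^{so}(d')/d'\le G(d)/d\).

Apply Lemma 2 to \(f=-\ln(G/d)\) and \(o=-\ln(S^{so}/d)\). Here \(f'=P/G\), and \(o\) is nondecreasing by scaling. Condition (8) gives \(S^{so}\le G\), so the last term of (6) vanishes. This proves (14).

Under the additional assumptions, \(G=S+P\). Equation (12) gives \(R\le e^{-\ell}P\), with \(\ell=p^{-1}\ln(p+1)\le\ln2\), and also \(P\le pT/(p+1)\). Since \(T\le(\omega-1)S\),

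\[
P/G\le\bar K:=\frac{p(\omega-1)}{p\omega+1}.
\]

The function \(-\ln(1-K)-K\min\{\ell,x\}\) increases in \(K\). The right side of (14) is therefore at most \(L[-\ln(1-\bar K)-\bar K\ell]+\ell^2/2\), which gives (15).

For sharpness, take one link with \(t(v)=v^p\) and demand \(d\mu^{-\omega}\) at cost \(\mu\). At every level the ratio of benefit to welfare is \(\omega\), and \(P/G=\bar K\). Also \(S^{so}(d)=e^{-\ell}G(e^\ell d)\). Hence \(\rho_e=e^{-\bar K\ell}/(1-\bar K)\) at every level. ■

## 4. CHARACTERIZATION OF EFFICIENCY CURVES

We return to fixed demands and consider BPR networks with a common factor \(\kappa\ge0\). As before, \(h=(1+p)/(1+\kappa p)\). Define

\[
\psi(z)=\min_{y\in\Omega}\sum_a\big(t_a^0y_a+z\alpha_ay_a^{p+1}\big),\qquad z>0.
\]

Then \(T^{so}(d)=d\psi(d^p)\) and \(B(d)=d\psi(d^p/h)\). This expresses the known scaling relation between equilibria and optima under BPR costs (see O'Hare et al., 2016). By (12), \(T=B+(h-1)P/p\). Lemma 1 now gives

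\[
\rho(\kappa,d)=\frac{\psi(z)+(h-1)z\psi'(z)}{\psi(hz)},\qquad z=d^p/h. \tag{16}
\]

Let \(\mathcal F_p\) be the set of positive concave functions \(\psi\) on \((0,\infty)\) for which \(d\mapsto d\psi(d^p)\) is convex. The function \(\psi\) of any BPR network belongs to \(\mathcal F_p\), because it is a minimum of affine functions and \(T^{so}\) is convex.

Each member of \(\mathcal F_p\) is differentiable, since the two conditions exclude kinks of opposite signs. Positivity and concavity give \(0\le z\psi'\le\psi\). We now show that, up to approximation, networks impose no further restriction.

**Theorem 4** *A function of \((\kappa,d)\in[0,\infty)\times(0,\infty)\) is a locally uniform limit of inefficiency ratios of BPR networks with exponent \(p\) if and only if it has the form (16) for some \(\psi\in\mathcal F_p\). Networks with a single OD pair suffice.*

**Proof:** We use the following standard fact (Rockafellar, 1970, Theorems 10.8 and 25.7). If differentiable concave functions on an open interval converge pointwise to a differentiable function, then they and their derivatives converge locally uniformly.

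For necessity, normalize the functions of the approximating networks by \(\psi_n(1)=1\). They lie between \(\min\{1,z\}\) and \(\max\{1,z\}\), so a subsequence converges to some \(\psi\in\mathcal F_p\). Formula (16) passes to the limit.

For sufficiency, it is enough to approximate a given \(\psi\in\mathcal F_p\) uniformly on an arbitrary interval \([z_0,z_1]\subset(0,\infty)\).

*Step 1: a one-dimensional representation.* Put \(y(z)=\psi'(z)^{1/(p+1)}\) and \(\lambda(z)=zy(z)^p\). Concavity makes \(y\) nonincreasing. The tangent to the convex function \(d\psi(d^p)\) has intercept \(-pd^{p+1}\psi'(d^p)\), which must be nonincreasing in \(d\). Hence \(\lambda\) is nondecreasing.

If \(y\) vanishes anywhere, these two facts make \(\psi\) constant, and one constant link realizes it. Otherwise they show that \(y\) and \(\lambda\) are locally Lipschitz.

Define

\[
l_z(s)=\psi(z)+p\lambda(z)y(z)-(p+1)\lambda(z)s,\qquad F(s)=\max_{z_0\le z\le z_1}l_z(s).
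\]

The function \(F\) is convex, nonincreasing and Lipschitz. For almost every \(z\),

\[
\partial_zl_z(s)=(p+1)\lambda'(z)\,[y(z)-s].
\]

Thus, for \(s=y(z)\), the maximum defining \(F\) is attained at \(z\). In particular \(F(y(z))=\psi(z)-z\psi'(z)\ge0\).

Convexity of \(s^{p+1}\) gives \(l_z(s)+zs^{p+1}\ge\psi(z)\) for \(s\ge0\), with equality at \(s=y(z)\). Writing \(y_0=y(z_0)\), we conclude that

\[
\psi(z)=\min_{0\le s\le y_0}\big[F(s)+zs^{p+1}\big],\qquad z_0\le z\le z_1, \tag{17}
\]

with a minimizer in \([y(z_1),y_0]\).

*Step 2: a network operation.* Let \(\mathcal N\) be an acyclic single-OD BPR network whose optimal total travel time at flow \(v\) is \(H(v)\). Fix an integer \(m\ge1\) and a number \(\pi\ge0\), and put \(q=m/(m+1)\). A *copy* means \(\mathcal N\) with each cost \(t(v)\) replaced by \(t(mv)/(m+1)\). At flow \(v\), a copy has optimal cost \(H(mv)/(m(m+1))\).

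Join a new origin to a new destination by \(m\) chains. Chain \(i\) consists of \(i\) copies in series, then a zero-cost link from a node \(X_i\) to a node \(Y_i\), then \(m+1-i\) further copies. Let \(X_0\) be the origin and \(Y_{m+1}\) the destination. For \(i=0,\dots,m\), add a crossing link from \(X_i\) to \(Y_{i+1}\) with constant cost \(\pi/(m+1)\).

Every route uses either \(m+1\) copies and no crossing link, or \(m\) copies and one crossing link. Write the total crossing flow at demand \(d\) as \((m+1)(d-v)\), where \(qd\le v\le d\). The mean flow per copy is then \(v/m\). By Jensen's inequality, the copies together cost at least \(H(v)\).

The \(m\) chains cover each copy exactly once, and so do the \(m+1\) crossing routes. Equal splitting within each family therefore attains the bound. The optimal cost of the new network is

\[
\min_{qd\le v\le d}\big[H(v)+\pi(d-v)\big]. \tag{18}
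\]

*Step 3: nesting.* Choose \(n\) with \(y_0q^n\le y(z_1)\), and put

\[
\pi_i=\frac{F(y_0q^i)-F(y_0q^{i-1})}{q^{i-1}-q^i},\qquad i=1,\dots,n.
\]

Then \(0\le\pi_1\le\dots\le\pi_n\). Start from one link of cost \(y_0^{p+1}v^p\). Apply Step 2 successively with \(\pi_n,\dots,\pi_1\), and add a link of constant cost \(F(y_0)\) in series.

By (18), the optimal cost at demand \(d\) is the minimum of

\[
dF(y_0)+\sum_{i=1}^n\pi_i(v_{i-1}-v_i)+(y_0v_n)^{p+1}
\]

subject to \(v_0=d\) and \(qv_{i-1}\le v_i\le v_{i-1}\). For fixed \(v_n\), each intermediate \(v_i\) has the nonnegative coefficient \(\pi_{i+1}-\pi_i\). It is therefore optimal to take \(v_i=\max\{q^id,v_n\}\).

With \(s=y_0v_n/d\), the function of this network is thus

\[
\psi_m(z)=\min_{y_0q^n\le s\le y_0}\big[F_m(s)+zs^{p+1}\big],
\]

where \(F_m\) interpolates \(F\) linearly between the points \(y_0q^i\). The mesh is at most \(y_0/(m+1)\). By (17), \(\psi_m\to\psi\) uniformly on \([z_0,z_1]\) as \(m\to\infty\). ■

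**Remark 4** For \(m=1\), Step 2 produces the Braess network. Its generalizations and nestings have been used for other purposes by Roughgarden (2006) and Klimm and Warode (2022). The chain lengths here are chosen so that (18) holds with \(q\) arbitrarily close to one.

## 5. APPLICATION TO A FINITE DEMAND RANGE

Theorem 2 is exact in the limit of wide ranges. We now determine the largest inefficiency that can hold at every level of a given finite range. Fix a common factor \(0\le\kappa<1\), and put

\[
\eta=h^{1/p},\qquad b=\frac{h-1}{p},\qquad \bar\rho=\frac{h}{p+1-p/\eta}.
\]

The number \(\bar\rho\) is the single-level bound of Yang et al. (2010). Since \(b\ge\eta-1>1-1/\eta\), the function

\[
N(\zeta)=\frac{1-(1-b)\zeta}{1-\zeta/\eta}
\]

increases strictly from \(1\) to \(\bar\rho\) on \([0,p/(p+1)]\).

For \(1<r\le\bar\rho\), let \(\zeta_r\) solve \(N(\zeta_r)=r\). Define \(\varphi(d)=d-\zeta_r\) for \(d\ge1\), and continue \(\varphi\) to \(0<d\le1\) by

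\[
(1-b)\varphi(d)+bd\,\varphi'(d)=\frac r\eta\,\varphi(\eta d). \tag{19}
\]

On each successive interval \([\eta^{-j},\eta^{1-j}]\), this is a first-order linear equation with known right side. The choice of \(\zeta_r\) makes \(\varphi\) continuously differentiable at \(1\).

Let \(d_r\) be the largest \(d\in(0,1]\) with \(d\varphi'(d)=(p+1)\varphi(d)\), and put \(\Lambda^*(r)=1/d_r\). If there is no such point, put \(d_r=0\) and \(\Lambda^*(r)=\infty\).

**Theorem 5** *Let \(1<r\le\bar\rho\). Consider a BPR network with common factor \(0\le\kappa<1\). When \(\kappa=0\), also allow any polynomial costs of degree at most \(p\) with nonnegative coefficients.*

*(i) If \(\rho(d)\ge r\) throughout \([d_0,\Lambda d_0]\), then \(\Lambda\le\Lambda^*(r)\).*

*(ii) For every finite \(\Lambda\le\Lambda^*(r)\) and every \(\varepsilon>0\), some single-OD BPR network has \(\rho(d)\ge r-\varepsilon\) throughout a range of ratio \(\Lambda\).*

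*(iii) \(\Lambda^*(r)=\infty\) if and only if \(r\le\mathcal S(h)\).*

**Proof:** We first examine \(\varphi\) on the largest interval \((d_*,\infty)\) on which it is positive. Put \(\chi=d\varphi'/\varphi\). For \(d\ge1\), \(\varphi\) is convex, and \(\chi\) is strictly decreasing and exceeds one. For \(d<1\), differentiating (19) gives

\[
bd\,\chi'(d)=[1-b+b\chi(d)]\,[\chi(\eta d)-\chi(d)],\qquad bd\,\varphi''(d)=r\varphi'(\eta d)-\varphi'(d).
\]

Suppose that the properties just stated hold on \([d_1,\infty)\), with \(d_*<d_1\le1\). At \(d_1\), the first right side is strictly negative and the second is strictly positive. By continuity the properties extend further to the left. They therefore hold on all of \((d_*,\infty)\).

If \(d_*>0\), then (19) gives \(\varphi'(d_*)>0\), so \(\chi\to\infty\) there. Since \(\chi(1)\le p+1\), in that case \(d_r>d_*\).

(i) By Lemma 1 and (12), \(B\) is convex and \(B\le dB'\le(p+1)B\). Moreover,

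\[
\rho(d)\le\frac{\eta\,[(1-b)B(d)+bd\,B'(d)]}{B(\eta d)}. \tag{20}
\]

For BPR networks this is (16), with equality. For untolled polynomials we have \(b=1\) and \(T=dB'\). Multiplying an optimal flow by \(\eta\) gives \(B(\eta d)\le\eta T^{so}(d)\), because \(\eta^k\le k+1\) for \(0\le k\le p\). This proves (20) in that case too.

Rescale so that the range is \([1/\Lambda,1]\) and \(B(1)=\varphi(1)\). Write the tangent to \(B\) at \(1\) as \(B'(1)(d-\zeta)\), where \(0\le\zeta\le p/(p+1)\). Convexity and (20) give \(r\le N(\zeta)\). Hence \(\zeta\ge\zeta_r\), so \(B'(1)\ge1\). The quotient \(Q=B/\varphi\) therefore satisfies \(Q(d)\ge Q(1)\) for \(d\ge1\).

Suppose that \(1/\Lambda<d_r\), and choose \(d_1\) with \(\max\{1/\Lambda,d_*\}<d_1<d_r\). On \([d_1,1]\), relations (19) and (20) give

\[
Q'(d)\ge k(d)\,[Q(\eta d)-Q(d)],\qquad k(d)=\frac{r\varphi(\eta d)}{\eta bd\,\varphi(d)}>0.
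\]

Put \(V(d)=\int_d^1(-Q')_+\). Then \(Q(\eta d)-Q(d)\ge-V(d)\), so \(-V'\le kV\). Since \(V(1)=0\) and \(k\) is bounded, Grönwall's inequality gives \(V=0\). Thus \(Q'\ge0\), and

\[
\frac{d_1B'(d_1)}{B(d_1)}\ge\chi(d_1)>\chi(d_r)=p+1.
\]

This contradicts \(dB'\le(p+1)B\).

(ii) If \(d_r>0\), redefine \(\varphi(d)=\varphi(d_r)(d/d_r)^{p+1}\) for \(d<d_r\). In either case, \(\varphi\) is now positive, convex and continuously differentiable on \((0,\infty)\). Its elasticity \(\chi\) is nonincreasing, with values in \([1,p+1]\).

Define \(\psi(d^p/h)=\varphi(d)/d\). Then \(z\psi'/\psi=(\chi-1)/p\) is nonincreasing and lies in \([0,1]\). It follows that \(\psi/z\) is nonincreasing, and hence so is \(\psi'\). Thus \(\psi\in\mathcal F_p\).

By (19), expression (16) equals \(r\) on \([1/\Lambda,1]\). Theorem 4 supplies the required networks.

(iii) If \(r\le\mathcal S(h)\), take \(B(d)=d^{1+p\sigma}\), with \(\sigma\) attaining the maximum in (13). The right side of (20) is then at least \(r\) at every level. The proof of (i) used only this fact, convexity and the elasticity bounds on \(B\). Hence \(\Lambda^*(r)=\infty\).

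Conversely, if \(\Lambda^*(r)=\infty\), then (ii) and (11) give \(r-\varepsilon\le\mathcal S(h)e^{\delta/L}\) for all \(\varepsilon,L>0\). Therefore \(r\le\mathcal S(h)\). ■

**Example 2** Let \(\kappa=0\). On \([1/\eta,1]\), the solution of (19) is

\[
\varphi(d)=rd-(r-1)\left(1+\frac\eta r+\ln d\right).
\]

When \(\Lambda=\Lambda^*(r)\le\eta\), the quantities \(r\) and \(\Lambda\) are therefore related by

\[
\frac{pr}{\Lambda}=(r-1)\left[p+(p+1)\left(\frac\eta r-\ln\Lambda\right)\right]. \tag{21}
\]

At \(\Lambda=1\), this gives the classical price of anarchy. For affine costs, the worst inefficiency that can be sustained while demand doubles is about 1.206. For degree four, the worst that can be sustained while demand grows by the factor \(5^{1/4}\approx1.495\) is about 1.742.

## 6. CONCLUSIONS

We have examined how much of the efficiency loss from absent or inexact tolls can persist as demand varies. For polynomial costs with nonnegative coefficients and link-specific under-tolling, and for BPR costs with a common exponent and any interval of toll factors, the worst-case geometric mean tends to the constant (10) as the range widens. For BPR networks with a common factor, two convexity conditions describe all efficiency curves up to approximation. When the factor is below one, equation (19) gives the exact trade-off between the size of the loss and the width of the range over which it holds.

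Several restrictions remain. The trip table is scaled proportionally, users share one value of time, and link costs are separable. The measure (2) weights demand levels equally on a logarithmic scale, so it is not the ratio of daily travel time totals. We have not shown that Theorem 1 is sharp for arbitrary classes of cost functions. The sharp average under over-tolling with mixed degrees is open, as is the exact finite-range bound under over-tolling or link-specific factors.
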